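# Short Convergence Proofs for the Trust Region Algorithm of Fan and Yuan

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Yuan introduced a trust region algorithm whose radius is an adaptive multiple of the gradient norm. We give short, self-contained proofs of their three convergence theorems. For global convergence, the function is bounded below with a uniformly continuous gradient, the model matrices are bounded, and the steps reduce the model sufficiently. One estimate of the reduction ratio shows that a subsequence of the gradients tends to zero. If the acceptance threshold is positive, one telescoping inequality extends this to the whole sequence. For local convergence, the subproblems are solved exactly, the iterates tend to a point near which the Hessian is continuous and positive definite, and the Dennis–Moré condition holds. We obtain the superlinear rate without Lagrange multipliers or growth estimates for the function. Here the expansion factor must exceed one. The original proof uses this tacitly, and the theorem is false without it.

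**Keywords:** trust region algorithm, global convergence, superlinear convergence, uniform continuity.

## 1 Introduction

We consider the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$, and let $\|\cdot\|$ be the 2-norm. Given a symmetric matrix $B_k$ and a radius $\Delta_k$, a trust region algorithm takes as its trial step $d_k$ an exact or approximate solution of

$$\min_{\|d\|\le\Delta_k}\ \phi_k(d):=g_k^Td+\tfrac12 d^TB_kd. \tag{1.2}$$

The step is judged by the quantities

$$Pred_k=-\phi_k(d_k),\qquad Ared_k=f_k-f(x_k+d_k),\qquad r_k=\frac{Ared_k}{Pred_k}. \tag{1.3}$$

Fan and Yuan [4] proposed the radius $\Delta_k=\mu_k\|g_k\|$, with $\mu_k$ adjusted according to $r_k$. Their main result has three parts.

1. If $f$ is bounded below, $g$ is uniformly continuous, $\{B_k\}$ is bounded and the steps satisfy Powell's decrease condition, then $\liminf\|g_k\|=0$.
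2. If in addition the acceptance threshold is positive, then $\lim\|g_k\|=0$. This part is stated in [4] without proof.
3. If the steps are exact and satisfy the Dennis–Moré condition, then convergence to a point near which the Hessian is continuous and positive definite is Q-superlinear.

In this paper we prove all three parts using only elementary calculus. The third needs one correction: the factor that enlarges $\mu_k$ must be greater than one, whereas [4] also allows it to equal one.

Section 2 reviews the earlier proofs and gives the inequality on which our global analysis rests. Section 3 states the algorithm and proves the two global theorems, and Section 4 proves the local one. The theorems are numbered as in [4]. Section 5 gives examples concerning the hypotheses and compares the proofs.

## 2 Lipschitz continuity and uniform continuity

For traditional trust region algorithms, the result $\liminf\|g_k\|=0$ goes back to Powell [8], and $\lim\|g_k\|=0$ to Thomas [12]. The latter has two standard proofs. One follows the gradient norm between two interlaced subsequences [1, Theorem 6.4.6]. The other, due to Shultz, Schnabel and Byrd [11], follows the iterates until they first leave a ball, and distinguishes two cases according to the radii met on the way (see [7, Theorem 4.6]).

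Radii proportional to $\|g_k\|$ are covered by the general frameworks of Toint [13] and of Grapiglia, Yuan and Yuan [5]. Curtis, Lubberts and Robinson [2] give a concise direct analysis. They assume a Lipschitz continuous Hessian that is bounded along the iterates, and they reset $\mu_k$ into a fixed interval after each successful step. Rieussec and Bastin [9, 10] treat a class of update rules that includes the one in [4], assuming a Lipschitz continuous gradient.

With bounded model matrices, the smoothness assumed in [2, 9, 10] keeps $\mu_k$ away from zero, and the analyses rest on this bound. Under the hypotheses of [4] there need be no such bound (Example 5.1). What remains available is the following well-known fact (see, for example, Vanderbei [14]).

**Lemma 2.1.** *Let $g$ be uniformly continuous on $R^n$ and let $\eta>0$. Then, for every sufficiently large $L$,*

$$\|g(x)-g(y)\|\le\eta+L\|x-y\|\qquad\text{for all }x,y\in R^n. \tag{2.1}$$

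**Proof.** Choose $\rho>0$ such that $g$ changes by at most $\eta$ over any distance up to $\rho$. The segment from $x$ to $y$ can be cut into at most $1+\|x-y\|/\rho$ pieces of length at most $\rho$. Hence every $L\ge\eta/\rho$ will do. □

Accepting a small additive error in exchange for a Lipschitz-type estimate is also the idea behind Nesterov's universal gradient methods [6].

## 3 The algorithm and global convergence

**Algorithm 3.1.** *(Fan and Yuan [4], with zero stopping tolerance)*

**Step 1** Choose $x_1\in R^n$, a symmetric $B_1$, $\mu_1>0$, and constants $0\le c_0<c_2<1$ and $0<c_5<1\le c_6$. Set $k:=1$.

**Step 2** Stop if $g_k=0$. Otherwise set $\Delta_k=\mu_k\|g_k\|$ and compute $d_k$ with $\|d_k\|\le\Delta_k$ and $Pred_k>0$.

**Step 3** Set $x_{k+1}=x_k+d_k$ if $r_k>c_0$, and $x_{k+1}=x_k$ otherwise.

**Step 4** Set

$$\mu_{k+1}=\begin{cases}c_5\mu_k&\text{if } r_k<c_2,\\ c_6\mu_k&\text{if } r_k\ge c_2\text{ and }\|d_k\|>\frac12\Delta_k,\\ \mu_k&\text{otherwise.}\end{cases} \tag{3.1}$$

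**Step 5** Choose a symmetric $B_{k+1}$, set $k:=k+1$ and return to Step 2.

We assume throughout that the algorithm does not stop, so $g_k\ne0$ and $d_k\neq0$ for all $k$. The sequence $\{f_k\}$ is nonincreasing. We call iteration $k$ *successful* if $r_k\ge c_2$. Its step is then accepted, and $f_k-f_{k+1}\ge c_2Pred_k$.

Two observations serve both the global and the local analysis. First, let

$$e_k=\max_{0\le t\le1}\|g(x_k+td_k)-g_k-tB_kd_k\|. \tag{3.2}$$

Since $Pred_k-Ared_k=\int_0^1\big(g(x_k+td_k)-g_k-tB_kd_k\big)^Td_k\,dt$, we have

$$|r_k-1|\le\frac{e_k\|d_k\|}{Pred_k}. \tag{3.3}$$

The second observation concerns the update rule.

**Lemma 3.1.** *If there is a constant $\bar\mu>0$ such that $\mu_k\ge\bar\mu$ at every unsuccessful iteration, then $\inf_k\mu_k>0$ and infinitely many iterations are successful.*

**Proof.** Induction on (3.1) gives $\mu_k\ge\min\{\mu_1,c_5\bar\mu\}$. With only finitely many successful iterations, (3.1) would give $\mu_k\to0$. □

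As in [4], the global theorems assume Powell's decrease condition: for some constant $\delta>0$ and all $k$,

$$Pred_k\ge\delta\|g_k\|\min\{\Delta_k,\ \|g_k\|/\|B_k\|\}, \tag{3.4}$$

where the last quotient is $+\infty$ if $B_k=0$.

**Theorem 3.1.** *Let $f$ be bounded below and $g$ uniformly continuous. If the steps of Algorithm 3.1 satisfy (3.4) and $\|B_k\|\le M$ for all $k$, where $M>0$, then*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.5}$$

**Proof.** Suppose that $\|g_k\|\ge\tau>0$ for all $k$. Take $\eta=\frac12(1-c_2)\delta\tau$ and $L\ge M$ in (2.1), so that $e_k\le\eta+2L\Delta_k$. Whenever $\mu_k\le1/L$, condition (3.4) gives $Pred_k\ge\delta\|g_k\|\Delta_k$, and then (3.3) gives

$$|r_k-1|\le\frac{\eta+2L\Delta_k}{\delta\|g_k\|}\le\frac{1-c_2}{2}+\frac{2L}{\delta}\,\mu_k. \tag{3.6}$$

Thus every iteration with $\mu_k$ below a fixed positive constant is successful. By Lemma 3.1 there are infinitely many successful iterations, and by (3.4) each reduces $f$ by at least $c_2\delta\tau^2\min\{\inf_j\mu_j,1/L\}>0$. This is impossible, because $f$ is bounded below. □

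To pass to the full limit, we place a cone under the graph of $\|g\|$. Each decrease in the squared height of this cone along the iterates is paid for by a decrease in $f$.

**Theorem 3.2.** *Under the conditions of Theorem 3.1, if $c_0>0$, then*

$$\lim_{k\to\infty}\|g_k\|=0. \tag{3.7}$$

**Proof.** Let $\eta>0$, take $L\ge M$ in (2.1), and put $C=2L/(c_0\delta)$. Fix $k$ and define

$$u_j=\max\{0,\ \|g_k\|-\eta-L\|x_j-x_k\|\},\qquad j\ge k.$$

Then $0\le u_j\le\|g_j\|$ by (2.1), and $u_j-u_{j+1}\le L\Delta_j$ by the triangle inequality. If step $j$ is accepted, these bounds, (3.4) and $r_j>c_0$ give

$$u_j^2-u_{j+1}^2\le2u_j(u_j-u_{j+1})\le2\|g_j\|\min\{L\Delta_j,\|g_j\|\}\le C(f_j-f_{j+1}). \tag{3.8}$$

If step $j$ is rejected, both ends of (3.8) are zero. Now sum over $j\ge k$. Since $\liminf u_j=0$ by Theorem 3.1, we get $u_k^2\le C(f_k-f_\infty)$, where $f_\infty=\lim f_j$. Therefore

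$$\|g_k\|\le\eta+\sqrt{C(f_k-f_\infty)}\qquad\text{for every }k. \tag{3.9}$$

As $C$ does not depend on $k$, it follows that $\limsup\|g_k\|\le\eta$, and $\eta$ was arbitrary. □

The outline of the first proof is classical (compare [7, Theorem 4.5]). In the second, the base of the cone plays the role of the ball in [11], and (3.8) replaces both the exit index and the case distinction. We are not aware of an earlier use of this telescoping argument for trust region methods.

## 4 Local convergence

The following theorem does not assume that $\{B_k\}$ is bounded or that the limit point is stationary.

**Theorem 4.1.** *Let $c_6>1$ in Algorithm 3.1, and let each $d_k$ solve (1.2). Suppose that $x_k\to x^*$, that $\nabla^2f$ is continuous near $x^*$, that $H=\nabla^2f(x^*)$ is positive definite, and that*

$$\lim_{k\to\infty}\frac{\|(H-B_k)d_k\|}{\|d_k\|}=0. \tag{4.1}$$

*Then $g(x^*)=0$, $\mu_k$ is eventually constant, $\Delta_k\to0$, and $x_k\to x^*$ Q-superlinearly.*

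**Proof.** By (4.1) there is $m>0$ with $d_k^TB_kd_k\ge m\|d_k\|^2$ for all large $k$. On $[0,1]$ the function $t\mapsto\phi_k(td_k)$ is least at $t=1$, so its derivative there is nonpositive, that is, $-g_k^Td_k\ge d_k^TB_kd_k$. Hence, for all large $k$,

$$m\|d_k\|\le\|g_k\|,\qquad Pred_k\ge\tfrac m2\|d_k\|^2. \tag{4.2}$$

Along any subsequence on which $d_k\to0$, continuity of the Hessian gives $g(x_k+td_k)-g_k=tHd_k+o(\|d_k\|)$, uniformly for $t\in[0,1]$. Along such a subsequence, (4.1), (3.3) and (4.2) therefore give

$$e_k=o(\|d_k\|),\qquad r_k\to1. \tag{4.3}$$

We first check that $g(x^*)=0$. By (4.3), the steps of the unsuccessful iterations are bounded away from zero. Since $\mu_k\ge\|d_k\|/\|g_k\|$ and $\{g_k\}$ is bounded, Lemma 3.1 applies. A step on the boundary of the trust region has $\|g_k\|=\|d_k\|/\mu_k$, and an interior step has $g_k=-B_kd_k$. So $\inf\mu_k>0$ and (4.1) give $\|g_k\|=O(\|d_k\|)$. Along the infinitely many successful iterations we have $d_k=x_{k+1}-x_k\to0$, and thus $g(x^*)=0$.

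Now (4.2) gives $d_k\to0$, so (4.3) holds for the whole sequence. From some index on, every iteration is therefore successful and $\mu_k$ never decreases. By (4.2), the inequality $\|d_k\|>\frac12\mu_k\|g_k\|$ then forces $\mu_k<2/m$. Each time this inequality holds, $\mu_k$ is multiplied by $c_6>1$, so it holds only finitely often. Hence $\mu_k$ is eventually constant, $\Delta_k\to0$, and $d_k$ is eventually interior.

For large $k$ we thus have $x_{k+1}=x_k+d_k$ and $g_k+B_kd_k=0$. Taking $t=1$ in (3.2) yields

$$\|g_{k+1}\|\le e_k=o(\|d_k\|)=o(\|g_k\|). \tag{4.4}$$

Since $g_k=H(x_k-x^*)+o(\|x_k-x^*\|)$ and $H$ is nonsingular, (4.4) implies $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$. □

Bounds of the form $\|d_k\|=O(\|g_k\|)$ are familiar in local analysis. In particular, Rieussec and Bastin [10] use one, and reduce inactivity of the constraint to $\mu_k$ passing a threshold, as we do here. The last paragraph of the proof is the sufficiency argument of Dennis and Moré [3], which takes one line once (4.3) is known.

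## 5 Examples and comparison

The first example shows that an argument based on an unconditional lower bound for $\mu_k$ cannot prove Theorems 3.1 and 3.2 in full.

**Example 5.1.** Let $n=1$, $f(x)=\frac23|x|^{3/2}$ and $B_k=0$, with the exact steps $d_k=-\mu_kg_k$. The gradient $g(x)=\operatorname{sign}(x)|x|^{1/2}$ is uniformly continuous. For fixed parameters, $\mu_k$ ranges over a countable set, and each map $x\mapsto x-\mu g(x)$ is finite-to-one. So only countably many starting points lead to termination. From any other starting point, Theorem 3.1 and the monotonicity of $|x_k|$ give $g_k\to0$, and infinitely many steps are accepted. An accepted step has $|d_k|<2|x_k|$, that is, $\mu_k<2|g_k|$. Hence $\inf\mu_k=0$.

The second example shows that our restrictions on the constants cannot be dropped.

**Example 5.2.** Let $n=1$, $f(x)=\frac12x^2$, $x_1=1$ and $\mu_1=\frac12$, with exact steps.

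(a) Take $B_k=1$ and $c_6=1$, as [4] permits. Then $r_k=1$, $\mu_k=\frac12$ and $x_{k+1}=\frac12x_k$ for all $k$. Every other hypothesis of Theorem 4.1 holds, but the convergence is only linear.

(b) The condition $c_2<1$ appears in the introduction of [4] but is not repeated in the algorithm. Take $B_k=0$ and $c_2\ge1$. Then $r_k=1-\frac12\mu_k<c_2$, so $\mu_k=\frac12c_5^{k-1}$ and $x_k\ge\prod_{j\ge1}(1-\mu_j)>0$. Thus (3.5) fails.

Table 1 lists what the various proofs use.

**Table 1.** Ingredients of the proofs

| Result | Earlier proofs | This paper |
|---|---|---|
| $\liminf\lVert g_k\rVert=0$ | A ratio estimate, a series over the successful iterations, and separate cases for finitely and infinitely many of them [4, 9]; also a Lipschitz gradient in [9] | The ratio estimate (3.6) and Lemma 3.1, with no series |
| $\lim\lVert g_k\rVert=0$ | Two interlaced subsequences [1]; or an exit index and two cases [7, 11]; or stronger smoothness and a lower bound on $\mu_k$ [2, 10] | The telescoping inequality (3.8), which also gives the bound (3.9) at every iterate |
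| Superlinear rate | The multiplier characterization of solutions of (1.2), two-sided quadratic growth of $f$, a contradiction argument to bound $\mu_k$, and the Dennis–Moré theorem [4] | The derivative of $\phi_k(td_k)$ at $t=1$ and first-order expansion of $g$ |

The saving is modest for Theorem 3.1, whose classical proof is already short, and larger for the other two theorems. Our proofs also settle points that [4] leaves implicit. Estimate (3.6) holds whether or not $\{g_k\}$ is bounded, so it does not require a small $\mu_k$ to give a small $\Delta_k$. In Theorem 4.1, the stationarity of $x^*$ and the convergence to zero of all trial steps, including rejected ones, are derived from the hypotheses.
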